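# Convexity of a function and of its Moreau envelope in the sense of the Bregman distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a 1-coercive Legendre function on $\mathbb R^n$, and let $e_\lambda f$ be the Moreau envelope of $f$ for the Bregman distance of $g$. We ask when the convexity of a single envelope forces $f$ to be convex on $\operatorname{dom} g$. It does if $(\nabla^2g)^{-1}$ is convex in the Loewner order. This condition is also necessary if $\nabla^2 g$ is positive definite and locally Lipschitz and some envelope is convex with compact level sets. The condition forces $\operatorname{int}(\operatorname{dom}g)$ to be an affine image of $(0,\infty)^m\times\mathbb R^{n-m}$. When it fails, no compact set of parameters $\lambda$ detects convexity, provided that $g$ is $C^4$ with positive definite Hessian and satisfies a nondegeneracy hypothesis implied by joint convexity. Finally, with no additional assumption on $g$, the convexity of $f$ is always equivalent to that of $e_\lambda f$ exactly when $g$ is, up to affine transformations, a sum of Boltzmann–Shannon entropies and squares.

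*Keywords:* Bregman distance; Moreau envelope; Legendre function; Convexity; Inverse Hessian

## 1. Introduction

Let $f:\mathbb R^n\to(-\infty,+\infty]$ be proper, lower semicontinuous and prox-bounded. Its classical Moreau envelope [1] is
$$x\mapsto\inf_w\Big\{f(w)+\frac1{2\lambda}\|w-x\|^2\Big\}.$$
The envelope is convex when $f$ is. Wang [2, Theorem 3.17] proved the converse: one convex envelope, with $\lambda$ below the threshold of prox-boundedness, makes $f$ convex. Phat and Rockafellar [3] recently used this equivalence to obtain second-order tests for convexity.

Now replace the squared norm by the Bregman distance [4]
$$D_g(w,x)=g(w)-g(x)-\langle\nabla g(x),w-x\rangle$$
of a 1-coercive Legendre function $g$, the *kernel*. For $x\in U:=\operatorname{int}(\operatorname{dom}g)$, put
$$e_\lambda f(x)=\inf_w\Big\{f(w)+\frac1\lambda D_g(w,x)\Big\},\qquad P_\lambda f(x)=\operatorname*{argmin}_w\Big\{f(w)+\frac1\lambda D_g(w,x)\Big\}.$$
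The passage from $f$ to $e_\lambda f$ is well understood. Convexity is preserved if $D_g$ is jointly convex [5,6], which for smooth $g$ means that $(\nabla^2g)^{-1}$ is concave [7]. It can be lost otherwise [8, Example 1.4]. Wang and Themelis [9] characterized the convexity of a different function, $e_\lambda f\circ\nabla g^*$, by a firm nonexpansiveness property of the proximal mapping.

For the opposite passage, Kan and Song observed after [10, Theorem 2.5] that $f$ is convex if $e_\lambda f$ is convex for *all* $\lambda>0$. Their argument lets $\lambda\downarrow0$. This suggests a question that we have not found in the literature: *for which kernels is one value of $\lambda$ enough?* Some restriction is needed, since for the Fermi–Dirac entropy a strictly concave function can have a linear envelope (Example 3.1).

Section 2 collects three lemmas. In Section 3 we show that one envelope is enough if $(\nabla^2g)^{-1}$ is *convex*. We prove the converse when $\nabla^2g$ is positive definite and locally Lipschitz and some envelope is convex with compact level sets, and we show that the last hypothesis cannot be dropped. In Section 4 we determine all sets of parameters that detect convexity, for $C^4$ kernels satisfying a stronger nondegeneracy hypothesis. In Section 5 we prove that a convex inverse Hessian can only occur on an orthant. We then list all 1-coercive Legendre kernels for which Wang's equivalence holds. Among them are the Kullback–Leibler kernel and its sums with quadratics in other variables, but not the von Neumann entropy of matrices.

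Two ingredients have antecedents elsewhere. The link between a fourth-order sign condition and the convexity of differences of costs, together with the resulting local-to-global arguments, comes from the theory of cross-curvature [11,12]. We need the sign opposite to the one associated with joint convexity. For smooth $g$, our condition says that the Kähler metric with potential $g^*$ on $\mathbb R^n+i\mathbb R^n$ has nonpositive anti-bisectional curvature, a class studied by Khan and Zheng [13]. Also, the last step of our classification parallels Letac's description of exponential families with affine variance function [14]. We prove that step directly, since $g^*$ need not be a cumulant function.

## 2. Basic properties of convex envelopes

Throughout, $g:\mathbb R^n\to(-\infty,+\infty]$ is lower semicontinuous, convex, Legendre and 1-coercive. Thus $g^*$ is finite, and $\nabla g:U\to\mathbb R^n$ is a homeomorphism with inverse $\nabla g^*$ [15, Theorem 26.5]. Envelopes are regarded as functions on $U$. The threshold $\lambda_f$ is the supremum of the $\lambda>0$ for which $e_\lambda f(x)>-\infty$ at some $x\in U$.

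**Definition 2.1.** A function $f$ is *admissible* if it is proper and lower semicontinuous, $\operatorname{dom}f\cap U\ne\emptyset$ and $\lambda_f>0$. When we call an admissible $f$ convex, we mean convex on $\operatorname{dom}g$. The kernel $g$ *reflects convexity* if an admissible $f$ is convex whenever $e_\lambda f$ is convex for some $\lambda\in(0,\lambda_f)$.

**Definition 2.2.** The kernel $g$ is *regular* if it is $C^2$ on $U$ with positive definite Hessian. We then write
$$H=\nabla^2g,\qquad K=H^{-1}=\nabla^2g^*\circ\nabla g,\qquad q_a(x)=\langle K(x)a,a\rangle .$$
We call $K$ *convex* (*concave*) if every $q_a$, $a\in\mathbb R^n$, is convex (concave) on $U$.

An *exhaustion* is a continuous function $U\to\mathbb R$ whose lower level sets are compact. When we take its envelope, we extend it by $+\infty$ outside $U$.

We use the following results of Kan and Song [10, Theorems 2.2, 2.4 and 4.3]. If $f$ is admissible and $\lambda\in(0,\lambda_f)$, then $P_\lambda f$ has nonempty values, $e_\lambda f$ is finite, and
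$$\lambda e_\lambda f=\big(g^*-(\lambda f+g)^*\big)\circ\nabla g .\tag{2.1}$$
If $P_\lambda f$ is single valued on $U$, then $\lambda f+g$ is convex. Note also that $\lambda e_\lambda f=e_1(\lambda f)$.

**Lemma 2.1.** *Suppose that $g$ is regular, $f$ is admissible, $\lambda\in(0,\lambda_f)$ and $e_\lambda f$ is convex. Put $F=\lambda f+g$.*

(i) *$P_\lambda f$ is single valued, $F$ is convex, and $e_\lambda f$ is $C^1$ with $\lambda\nabla e_\lambda f(x)=H(x)(x-P_\lambda f(x))$.*

(ii) *$\operatorname{rint}(\operatorname{dom}F)\subset U$, and if $f$ is convex on $\operatorname{rint}(\operatorname{dom}F)$, then $f$ is convex.*

**Proof.** (i) Let $w\in P_\lambda f(x)$. The differentiable function $\lambda f(w)+D_g(w,\cdot)$ majorizes $\lambda e_\lambda f$ and agrees with it at $x$. Hence every subgradient of $\lambda e_\lambda f$ at $x$ equals $H(x)(x-w)$. It follows that $w$ is unique and that the convex function $e_\lambda f$ is differentiable, hence $C^1$. The convexity of $F$ follows from the result quoted above.

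(ii) The convex set $\operatorname{dom}F\subset\operatorname{dom}g$ meets $U$, so its relative interior lies in $U$. Fix $w_0\in\operatorname{rint}(\operatorname{dom}F)$. Both $F$ and $g$ are convex and lower semicontinuous. By [15, Theorem 7.5], $f((1-t)z+tw_0)\to f(z)$ as $t\downarrow0$ for every $z\in\operatorname{dom}F$. The convexity inequality therefore extends to the convex set $\operatorname{dom}F=\operatorname{dom}f\cap\operatorname{dom}g$. $\square$

The next lemma recognizes envelopes.

**Lemma 2.2.** *Suppose that $g$ is regular, $u$ is a $C^1$ exhaustion, and $h=g^*-u\circ\nabla g^*$ is convex on $\mathbb R^n$. Let $f=h^*-g$ on $U$ and $f=+\infty$ elsewhere. Then $f$ is admissible, $\lambda_f=+\infty$ and $e_1f=u$.*

**Proof.** For $w\in U$ we have
$$h^*(w)\ge\langle w,\nabla g(w)\rangle-h(\nabla g(w))=g(w)+u(w).$$
So $f\ge u$ on $U$, and $f$ is bounded below with compact level sets. If $x_0$ minimizes $u$, then $\nabla h(\nabla g(x_0))=x_0$, so $x_0\in\operatorname{dom}h^*$.

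Suppose that $z\in\operatorname{dom}h^*\setminus U$. Then $h^*$ is bounded above on $[x_0,z]$, while $g$ is bounded below there. Thus $u$ is bounded above on $[x_0,z]\cap U$, which is impossible for an exhaustion. Hence $f+g=h^*$ on $\mathbb R^n$, and (2.1) gives $e_1f=u$. $\square$

Fix a smooth convex function $\theta:\mathbb R\to\mathbb R$ with $\theta(s)=0$ for $s\le-1$ and $\theta(s)=s$ for $s\ge1$. The regularized maximum
$$\Theta(r,s)=r+\theta(s-r)$$
is convex, is nondecreasing in each variable, and majorizes $\max\{r,s\}$.

**Lemma 2.3.** *Let $u$ be a convex exhaustion and let $Q\subset U$ be compact. There is $\eta_0>0$ with the following property. If $\psi:\mathbb R^n\to\mathbb R$ is convex and $\eta_0$-Lipschitz, then for large $c$ the function $\Theta(\psi+c,u)$ is a convex exhaustion. It equals $\psi+c$ near $Q$ and equals $u$ outside a compact subset of $U$.*

**Proof.** Being convex with compact level sets, $u$ satisfies $u\ge\alpha\|\cdot\|-\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$. Take $\eta_0<\alpha$. Each level set of $u-\psi$ is bounded, so it is a closed subset of a level set of $u$, and hence compact. It suffices to choose $c$ with $u-\psi-c<-1$ on $Q$. $\square$

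Finally, let $g$ be regular and let $x\mapsto w(x)$ be $C^1$. At a point $x$ where $K$ is differentiable, put
$$M(x,w)=K(x)+DK(x)[w-x].$$
At such a point $DH[u]v=DH[v]u$ and $DH[u]=-H\,DK[u]\,H$. Therefore
$$D\big(H(x)(x-w(x))\big)=H(x)\big(M(x,w(x))-Dw(x)K(x)\big)H(x).\tag{2.2}$$

## 3. Convexity of $e_\lambda f$ and convexity of the inverse Hessian

For $a\in\mathbb R^n$, define on $U$
$$G_a(x)=g^*(\nabla g(x)+a)-g^*(\nabla g(x)).$$
By (2.1), $-G_a$ is the envelope $e_1$ of the linear function $-\langle a,\cdot\rangle$.

**Proposition 3.1.** (i) *All $G_a$ are convex if and only if $g$ is regular and $K$ is convex.*

(ii) *If all $G_a$ are concave, then $g$ is regular and $K$ is concave.*

*In both cases $K$ and $H$ are locally Lipschitz.*

**Proof.** Suppose that all $G_a$ are convex; the concave case is identical. The functions $(G_{ta}+G_{-ta})/t^2$ are convex on $U$. Their values at $\nabla g^*(y)$ are the second difference quotients of $g^*$ at $y$. By Alexandrov's theorem, these converge as $t\to0$ for almost every $y$, hence on a dense subset of $U$. By [15, Theorem 10.8], the convergence is locally uniform on $U$ and the limit is a finite convex function.

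Consequently the distribution $\partial_a^2g^*$ is a continuous function for every $a$, and $g^*\in C^2$ by polarization. The mapping $K:=\nabla^2g^*\circ\nabla g$ is convex, so it is locally Lipschitz. The curve $x(t)=\nabla g^*(y+ta)$ satisfies
$$x'(t)=K(x(t))a,\qquad t\in\mathbb R.\tag{3.1}$$
If $K(x(0))a=0$, uniqueness for (3.1) makes the curve constant, and so $a=0$. Thus $K$ is positive definite, and $g$ is regular by the inverse function theorem.

Conversely, let $g$ be regular with $K$ convex. We have $\nabla G_a(x)=H(x)(w-x)$, where $w=\nabla g^*(\nabla g(x)+a)$. This gradient is locally Lipschitz, and $Dw(x)K(x)=K(w)$. By (2.2), for almost every $x$,
$$\nabla^2G_a(x)=H(x)\big(K(w)-K(x)-DK(x)[w-x]\big)H(x)\succeq0 .$$
Hence $G_a$ is convex. $\square$

Reflection of convexity says little about a kernel that has hardly any convex envelopes. We exclude this situation by the following hypothesis.

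**(N1)** There are an admissible $f_0$ and $\lambda\in(0,\lambda_{f_0})$ such that $e_\lambda f_0$ is a convex exhaustion.

**Theorem 3.1.** *Consider the following statements.*

(i) *Every envelope of every affine function is concave.*

(ii) *$g$ is regular and $K$ is convex.*

(iii) *$g$ reflects convexity.*

*Then* (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii). *If $g$ is regular, $H$ is locally Lipschitz and* (N1) *holds, then the three statements are equivalent.*

**Proof.** (i) $\Leftrightarrow$ (ii) is Proposition 3.1(i).

(ii) $\Rightarrow$ (iii). Let $e_\lambda f$ be convex and put $F=\lambda f+g$, which is convex by Lemma 2.1. Fix $w\in\operatorname{rint}(\operatorname{dom}F)\subset U$ and $y\in\partial F(w)$. Set
$$x=\nabla g^*(y),\qquad a=\nabla g(w)-y .$$
Then $P_\lambda f(x)=w$. The function
$$\lambda e_\lambda f+G_a=\big(g^*(\cdot+a)-F^*\big)\circ\nabla g$$
is convex by Proposition 3.1. Its gradient at $x$ is $H(x)(x-w)+H(x)(w-x)=0$. It therefore attains its minimum at $x$, with value
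$$\mu=g^*(y+a)-F^*(y)=\lambda f(w)+\langle a,w\rangle .$$
Since $\nabla g$ is onto, $F^*\le g^*(\cdot+a)-\mu$ on $\mathbb R^n$. (This is an anisotropic descent inequality in the sense of [16].) Conjugation gives $F\ge g-\langle a,\cdot\rangle+\mu$, that is,
$$\lambda f(z)\ge\lambda f(w)-\langle a,z-w\rangle\qquad\text{for all }z\in\operatorname{dom}g .$$
So $f$ has a supporting affine function at every point of $\operatorname{rint}(\operatorname{dom}F)$. By Lemma 2.1(ii), $f$ is convex.

(iii) $\Rightarrow$ (ii), under the additional hypotheses. By (N1), (2.1) and Lemma 2.1, there is a convex $C^1$ exhaustion $u_0$ such that $h_0=g^*-u_0\circ\nabla g^*$ is convex. Fix a compact convex set $Q\subset U$ and a vector $p$ of small norm. Lemma 2.3 gives an affine function $\ell=\langle p,\cdot\rangle+c$ such that $u=\Theta(\ell,u_0)$ is a convex $C^1$ exhaustion. It equals $\ell$ near $Q$ and equals $u_0$ outside a compact set $Z\subset U$.

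We claim that $h_\varepsilon=g^*-\varepsilon u\circ\nabla g^*$ is convex for small $\varepsilon>0$. Outside $\nabla g(Z)$ it equals $(1-\varepsilon)g^*+\varepsilon h_0$, so it is locally convex there. Let $B$ be a closed ball containing $\nabla g(Z)$ in its interior. On $B$, the function $\ell\circ\nabla g^*$ has a Lipschitz gradient, and $u_0\circ\nabla g^*=g^*-h_0$ is a $C^2$ function minus a differentiable convex function. Hence each of these two functions satisfies an estimate
$$k(y')\le k(y)+\langle\nabla k(y),y'-y\rangle+C\|y'-y\|^2,\qquad y,y'\in B .$$
Since $\Theta$ is smooth and nondecreasing in each variable, $k=u\circ\nabla g^*$ satisfies such an estimate too. As $g^*$ is strongly convex on $B$, the function $h_\varepsilon$ is convex on $B$ for small $\varepsilon$. It is thus locally convex on $\mathbb R^n$, which proves the claim.

By Lemma 2.2, the convex function $\varepsilon u$ is the envelope of a function $f_\varepsilon$ equal to $h_\varepsilon^*-g$ on $U$. By (iii), $f_\varepsilon$ is convex.

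Fix $w\in Q$. For small $\varepsilon$, the contraction principle gives a solution $x$ of $x=w+\varepsilon K(x)p$, and $x=w+\varepsilon K(w)p+O(\varepsilon^2)$. Since $u=\ell$ near $x$, we have $\nabla h_\varepsilon(\nabla g(x))=w$. Therefore
$$f_\varepsilon(w)=\varepsilon\ell(x)-D_g(w,x)=\varepsilon\ell(w)+\tfrac12\varepsilon^2q_p(w)+o(\varepsilon^2).$$
So on $Q$ the function $q_p$ is the pointwise limit of the convex functions $2(f_\varepsilon-\varepsilon\ell)/\varepsilon^2$. Since $Q$ is arbitrary and $q_p$ is homogeneous in $p$, the mapping $K$ is convex. $\square$

**Remark 1.** Hypothesis (N1) holds in each of the following cases.

(a) *$D_g(w,\cdot)$ is convex for some $w\in U$.* This function is the envelope $e_1$ of the indicator function of $\{w\}$. It is an exhaustion because
$$D_g(w,\nabla g^*(y))=g(w)+g^*(y)-\langle w,y\rangle$$
is level bounded in $y$ for $w\in U$. This case covers every jointly convex distance. With $w=0$, it also covers $g=\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$. For that kernel $K$ is bounded and nonconstant on $\mathbb R^n$, so $g$ does not reflect convexity.

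(b) *$g$ is a $\vartheta$-self-concordant barrier of a bounded convex domain* [17]. The Hessian of $g^*-\varepsilon g\circ\nabla g^*$ at $y$ is $(1-\varepsilon)\nabla^2g^*(y)-\varepsilon D^3g^*(y)[y]$. Since $g^*$ is self-concordant and $\langle\nabla^2g^*(y)y,y\rangle\le\vartheta$, this Hessian majorizes $(1-\varepsilon-2\varepsilon\sqrt\vartheta)\nabla^2g^*(y)$. By Lemma 2.2, $\varepsilon g$ is an envelope for small $\varepsilon$.

**Example 3.1.** Let $g(x)=x\log x+(1-x)\log(1-x)$ on $[0,1]$, so that $K(x)=x(1-x)$. On $[0,1]$, define
$$f(w)=\sqrt w-\tfrac12w\log w-(1-w)\log(1+\sqrt w).$$
Then $f'(w)=\log(1+1/\sqrt w)$, so $f$ is strictly concave. Moreover $(f+g)'(w)=g'(\sqrt w)$, which gives $P_1f(x)=x^2$. Since $f(x^2)=x-D_g(x^2,x)$, we obtain $e_1f(x)=x$.

**Example 3.2.** The hyperbolic entropy $\sum_i\big(x_i\operatorname{arsinh}x_i-\sqrt{1+x_i^2}\big)$ has $K=\operatorname{diag}\big(\sqrt{1+x_i^2}\big)$, so it reflects convexity. There are also nonseparable examples. For $0\le\tau<1$, the function
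$$g(x)=\sum_ix_i\log x_i-\tau s\log s,\qquad s=\sum_ix_i,\quad x\in[0,\infty)^n,$$
is Legendre and 1-coercive, and
$$q_a(x)=\sum_ia_i^2x_i+\frac\tau{1-\tau}\,\frac{\langle a,x\rangle^2}s$$
is convex.

The next example shows that (N1) cannot be omitted from Theorem 3.1.

**Example 3.3.** Let $g$ be even on $\mathbb R$ with $1/g''(x)=K(x)=2+\sin(x^2)$. Suppose that $u=\lambda e_\lambda f$ is convex. By Lemma 2.1, $P_\lambda f(x)=x-K(x)u'(x)$. This function is nondecreasing, being equal to $\big((\lambda f+g)^*\big)'\circ g'$.

Suppose that $u'(x_0)=c>0$. Choose $x_0<x_1<x_2$ with $K(x_1)=1$, $K(x_2)=3$ and $x_2-x_1<2c$. Then
$$P_\lambda f(x_2)-P_\lambda f(x_1)\le x_2-x_1-2c<0,$$
a contradiction. A negative slope is excluded by symmetry. So $u$ is constant, and (2.1) together with the convexity of $\lambda f+g$ shows that $f$ is constant. Thus $g$ reflects convexity although $K$ is not convex.

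## 4. Sets of parameters that detect the convexity of $f$

When one envelope is not enough, one may hope that two, or a compact interval of them, will be.

**Definition 4.1.** A nonempty set $\Lambda\subset(0,\infty)$ is a *test set* if an admissible $f$ is convex whenever $\Lambda\subset(0,\lambda_f)$ and $e_\lambda f$ is convex for all $\lambda\in\Lambda$.

We need a version of (N1) that is uniform in the parameter.

**(N2)** There is a $C^2$ exhaustion $\varphi$ with positive definite Hessian such that $e_\lambda\varphi$ is convex for all sufficiently small $\lambda>0$.

This holds whenever $D_g$ is jointly convex, because every open convex set has a $C^2$ exhaustion with positive definite Hessian. To construct one, cover $U$ by compact convex sets $Q_k\subset\operatorname{int}Q_{k+1}\subset U$. For each $k$, take finitely many affine functions that are negative on $Q_k$ and whose maximum exceeds $k$ outside $Q_{k+1}$. Add the cubes of all their positive parts to $\|\cdot\|^2$.

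**Theorem 4.1.** *Suppose that $g$ is regular, of class $C^4$ on $U$, and satisfies* (N2). *Then a nonempty set $\Lambda\subset(0,\infty)$ is a test set if and only if $K$ is convex, or $\inf\Lambda=0$, or $\sup\Lambda=+\infty$.*

**Proof.** We begin with sufficiency, which uses only the regularity of $g$. If $K$ is convex, apply Theorem 3.1. If $\sup\Lambda=+\infty$, then by Lemma 2.1(i) the function $f+g/\lambda$ is convex for arbitrarily large $\lambda$, and so $f$ is convex. If $\inf\Lambda=0$, we use that $e_\lambda f\to f$ pointwise on $U$ as $\lambda\downarrow0$ ([10, Theorem 2.5], [8, Proposition 2.3]). Then $f$ is convex on $U$, and Lemma 2.1(ii) applies.

Now suppose that $K$ is not convex and that $\Lambda\subset[\lambda_1,\lambda_2]\subset(0,\infty)$. We construct a nonconvex function whose envelopes are convex for all $\lambda\in[\lambda_1,\lambda_2]$.

*Step 1: a pointwise criterion.* Let $k$ be a $C^2$ exhaustion with $\nabla^2k+H\succ0$. Then $k+g$ is Legendre and 1-coercive, so
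$$w\mapsto x=\nabla g^*(\nabla g(w)+\nabla k(w))$$
is a $C^1$ diffeomorphism of $U$ with inverse $P_1k$. By (2.1), $\nabla e_1k(x)=H(x)(x-w)$. By (2.2), $e_1k$ is convex if and only if
$$M(x,w)\succeq\big(\nabla^2k(w)+H(w)\big)^{-1}\qquad\text{for all }w\in U.\tag{4.1}$$
At a given $w$, this condition involves only $\nabla k(w)$ and $\nabla^2k(w)$.

*Step 2: a convex function that degenerates at one point.* Choose $x_0\in U$ and $a,v\in\mathbb R^n$ with
$$\langle D^2K(x_0)[v,v]a,a\rangle<0 .$$
Let $\xi_0=K(x_0)a$, and let $\Pi$ be the orthogonal projection onto $\xi_0^\perp$. Define $\omega$ by $\omega(0)=\omega'(0)=0$ and $\omega''(s)=s^2e^{-s^2}$, and put
$$\psi_0(x)=\eta\Big(\langle H(x_0)v,x\rangle+\sqrt{1+\|\Pi(x-x_0)\|^2}+\omega(\|x-x_0\|)\Big).$$
This function is smooth and Lipschitz. Its Hessian is positive definite except at $x_0$, where it equals $\eta\Pi$.

For small $\eta>0$ and large $c$, Lemma 2.3 shows that $\psi=\Theta(\psi_0+c,\varphi)$ is a convex $C^2$ exhaustion. It equals $\psi_0+c$ near $x_0$ and equals $\varphi$ outside a compact set. Moreover
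$$\nabla^2\psi\succeq(1-\theta')\nabla^2\psi_0+\theta'\nabla^2\varphi,$$
where $\theta'\in[0,1]$ is evaluated at $\varphi-\psi_0-c$. So for $\xi\neq 0$, the quantity $\langle\nabla^2\psi(w)\xi,\xi\rangle$ vanishes exactly when $w=x_0$ and $\xi\in\mathbb R\xi_0$. Also $K(x_0)\nabla\psi(x_0)=\eta v$.

*Step 3: the perturbation.* Take $\chi\in C_c^\infty(U)$ with $\nabla^2\chi(x_0)=I$. For $\varepsilon,\delta>0$, set
$$f=\varepsilon\psi-\varepsilon^2\delta\chi .$$
This is an admissible function with $\lambda_f=+\infty$. It is not convex, since $\langle\nabla^2f(x_0)\xi_0,\xi_0\rangle<0$.

For $\lambda\in[\lambda_1,\lambda_2]$, put $t=\lambda\varepsilon$ and $k=\lambda f=t\psi-t^2(\delta/\lambda)\chi$. Let $Z\subset U$ be a compact set outside which $\chi=0$ and $\psi=\varphi$. For small $\varepsilon$ we have $\nabla^2k+H\succ0$ on $U$. Outside $Z$ we have $k=t\varphi$, so (4.1) holds there by (N2) and Step 1 applied to $t\varphi$.

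For $w\in Z$ and $\lambda\in[\lambda_1,\lambda_2]$, we have uniformly $x-w=tK(w)\nabla\psi(w)+O(t^2)$. Taylor's formula gives
$$M(x,w)=K(w)-\tfrac12t^2S(w)+o(t^2),\qquad S=D^2K[K\nabla\psi,K\nabla\psi].$$
So $M(x,w)$ is positive definite, with inverse $H(w)+\frac12t^2(HSH)(w)+o(t^2)$. Condition (4.1) on $Z$ becomes
$$\nabla^2\psi(w)+t\big(B_\lambda(w)+o(1)\big)\succeq0,\qquad B_\lambda=-\tfrac12HSH-\frac\delta\lambda\nabla^2\chi.\tag{4.2}$$
Fix $\delta$ so small that, for all $\lambda\ge\lambda_1$,
$$\langle B_\lambda(x_0)\xi_0,\xi_0\rangle\ge-\tfrac12\eta^2\langle D^2K(x_0)[v,v]a,a\rangle-\frac\delta{\lambda_1}\|\xi_0\|^2>0 .$$
Consider the compact set of pairs $(w,\xi)$ with $w\in Z$ and $\|\xi\|=1$. Near the two pairs $(x_0,\pm\xi_0/\|\xi_0\|)$, the quantity $\langle B_\lambda(w)\xi,\xi\rangle$ has a positive lower bound independent of $\lambda$. Away from them, $\langle\nabla^2\psi(w)\xi,\xi\rangle$ has a positive lower bound. Hence, for small $\varepsilon$, (4.2) holds for all $\lambda\in[\lambda_1,\lambda_2]$, and $e_\lambda f=\lambda^{-1}e_1k$ is convex. $\square$

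Thus, under the hypotheses of Theorem 4.1, either every single parameter detects convexity or no compact set of parameters does.

## 5. The domain of $g$ and the equivalence of the convexity of $f$ and $e_\lambda f$

By an *orthant* we mean the image of $(0,\infty)^m\times\mathbb R^{n-m}$, $0\le m\le n$, under an invertible affine mapping. We first show that near a low-dimensional face of $\operatorname{cl}U$, the matrix $K$ has many small eigenvalues somewhere.

**Lemma 5.1.** *Suppose that $g$ is regular and that $z$ lies in an exposed face of $C=\operatorname{cl}U$ of dimension $d$. For every $k>0$ there are a point $x\in U$ with $\|x-z\|<1/k$ and a subspace $N$ of codimension $d$ such that $q_a(x)\le\|a\|^2/(2k)$ for all $a\in N$.*

**Proof.** Let the face be the set of maximizers of $\langle b,\cdot\rangle$ on $C$. Let $T$ be its direction space and $\Pi$ the orthogonal projection onto $T$. The function
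$$\rho(x)=\|\Pi(x-z)\|^2+\langle b,z-x\rangle$$
is nonnegative on $C$ and vanishes there only at $z$. For $t>0$, let $x_t\in\operatorname{dom}g$ minimize
$$g(x)-k\|x-z\|^2+t\rho(x)$$
over the closed ball $B$ with center $z$ and radius $1/k$.

Since $g$ is bounded below on $B$, comparison with a fixed $x'\in U\cap B$ gives $\limsup_{t\to\infty}\rho(x_t)\le\rho(x')$. Letting $x'\to z$, we obtain $\rho(x_t)\to0$, and hence $x_t\to z$.

For large $t$, the point $x_t$ is therefore an unconstrained local minimizer. Then $\partial g(x_t)\ne\emptyset$, so $x_t\in U$ by essential smoothness. The second-order condition $H(x_t)\succeq2kI-2t\Pi$ gives $\langle H(x_t)\xi,\xi\rangle\ge2k\|\xi\|^2$ for $\xi\in T^\perp$. So $H(x_t)$ has $n-d$ orthonormal eigenvectors with eigenvalues at least $2k$. Let $N$ be their span. $\square$

**Theorem 5.1.** *If $g$ is regular and $K$ is convex, then $U$ is an orthant.*

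**Proof.** *Step 1: removal of lines.* Let $L$ be the lineality space of $C=\operatorname{cl}U$. We may assume that $L\ne\mathbb R^n$. The support function $\sigma_C$ is finite on a cone with nonempty interior in $L^\perp$. For $a$ in this cone and $t>0$,
$$G_{ta}(x)\le\langle ta,\nabla g^*(\nabla g(x)+ta)\rangle\le t\sigma_C(a).$$
Being convex and bounded above, $G_{ta}$ is constant along $L$. The same is true of
$$q_a=\lim_{t\downarrow0}\frac2{t^2}\big(G_{ta}-t\langle a,\cdot\rangle\big).$$
Since $q_a$ is a polynomial in $a$, it is constant along $L$ for every $a\in L^\perp$.

Let $\tilde g$ be the conjugate, in the space $L^\perp$, of the restriction of $g^*$ to $L^\perp$. It is a regular, 1-coercive Legendre function. By [15, Theorem 16.3] it is the closure of $z\mapsto\inf_{l\in L}g(z+l)$, so the interior of its domain is $U\cap L^\perp$. Each $z\in U\cap L^\perp$ is the projection of $\nabla g^*(y)$ for some $y\in L^\perp$. The inverse Hessian of $\tilde g$ at $z$ is then the quadratic form
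$$a\mapsto q_a(\nabla g^*(y))=q_a(z),\qquad a\in L^\perp,$$
which is convex in $z$. Since $U=(U\cap L^\perp)+L$, we may replace $g$ by $\tilde g$ and assume that $C$ contains no line.

*Step 2: a restriction on faces.* We claim the following.

$(*)$ *If $z_1,\dots,z_r$ lie in exposed faces of $C$ of dimensions $d_1,\dots,d_r$ with $\sum_id_i<n$, then $\operatorname{conv}\{z_1,\dots,z_r\}$ does not meet $U$.*

Suppose that a convex combination $z=\sum_i\alpha_iz_i$ lies in $U$. For each $k$, Lemma 5.1 gives points $x_{i,k}$ and subspaces $N_{i,k}$. The codimensions add up to less than $n$, so $\bigcap_iN_{i,k}$ contains a unit vector $a_k$. By the convexity of $K$,
$$q_{a_k}\Big(\sum_i\alpha_ix_{i,k}\Big)\le\frac1{2k}.$$
Since $\sum_i\alpha_ix_{i,k}\to z$, this contradicts the positive definiteness of $K(z)$.

*Step 3: $C$ is a cone.* By [15, Theorem 18.7], $C$ is the closed convex hull of its exposed points and exposed directions, the latter being the directions of half-lines that are exposed faces. Fix an exposed point $v_0$. The differences $v-v_0$, with $v$ exposed, together with the exposed directions span $\mathbb R^n$.

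Suppose that there is a second exposed point. Then we can select a basis
$$v_1-v_0,\ \dots,\ v_m-v_0,\ r_{m+1},\ \dots,\ r_n\qquad\text{with }m\ge1,$$
where the $v_i$ are exposed points and each $r_j$ is the direction of an exposed half-line $p_j+\mathbb R_+r_j$. For large $s$, the $n+1$ points $v_0,\dots,v_m$ and $p_j+sr_j$ are affinely independent. Their barycenter therefore lies in $U$. The dimensions of their faces add up to $n-m<n$, contrary to $(*)$. So $v_0$ is the only exposed point, and after a translation $C$ is a cone with vertex $0$.

*Step 4: $C$ is simplicial.* Choose linearly independent generators $r_1,\dots,r_n$ of exposed rays of $C$, and let
$$\Sigma=\Big\{\sum_is_ir_i:\ s_1,\dots,s_n>0\Big\}\subset U .$$
Each boundary point of $\Sigma$ is either $0$ or a convex combination of points on at most $n-1$ of these rays. By $(*)$, the boundary of $\Sigma$ does not meet $U$. Since $U$ is connected, $U=\Sigma$. $\square$

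Theorems 3.1, 4.1 and 5.1 have the following consequence.

**Corollary 5.1.** *Suppose that $g$ is regular, $H$ is locally Lipschitz,* (N1) *holds, and $U$ is not an orthant. Then some nonconvex admissible function has a convex envelope. If moreover $g$ is $C^4$ and satisfies* (N2), *then for every compact $\Lambda\subset(0,\infty)$ some nonconvex admissible function has convex envelopes for all $\lambda\in\Lambda$.*

By Remark 1, the first assertion applies to every self-concordant barrier of a bounded convex domain. Both assertions apply to the Shannon entropy on a simplex, taken in its affine hull, and to the von Neumann entropy on positive semidefinite matrices of order at least two. These two distances are jointly convex; for the latter, see [18].

We can now determine the kernels to which Wang's equivalence extends. Only the standing assumptions are imposed on $g$.

**Theorem 5.2.** *Let $g$ be a 1-coercive Legendre function on $\mathbb R^n$. The following statements are equivalent.*

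(i) *For every admissible $f$ and every $\lambda\in(0,\lambda_f)$, the function $f$ is convex if and only if $e_\lambda f$ is convex.*

(ii) *$g$ is regular and $K$ is affine.*

(iii) *After an invertible affine change of variables and the addition of an affine function,*
$$g(x)=\sum_{i=1}^mx_i\log x_i+\frac12\sum_{i=m+1}^nx_i^2,\qquad\operatorname{dom}g=[0,\infty)^m\times\mathbb R^{n-m},$$
*for some $0\le m\le n$.*

**Proof.** (i) $\Rightarrow$ (ii). Applying (i) to linear functions shows that every $G_a$ is concave. By Proposition 3.1(ii), $g$ is regular, $K$ is concave and $H$ is locally Lipschitz. Applying (i) to the indicator function of a point $w\in U$ shows that $D_g(w,\cdot)$ is convex. So (N1) holds by Remark 1(a). Since $g$ reflects convexity, Theorem 3.1 shows that $K$ is also convex. Hence $K$ is affine.

(ii) $\Rightarrow$ (iii). By Theorem 5.1 we may assume that $U=(0,\infty)^m\times\mathbb R^{n-m}$. Extend $K$ affinely to $\mathbb R^n$. Being positive definite on $U$, it does not depend on $x_{m+1},\dots,x_n$.

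By (3.1), the flow of each affine vector field $x\mapsto K(x)a$ preserves $U$, and hence $\operatorname{cl}U$, for all positive and negative times. So for $i\le m$, the $i$-th component of $K(x)a$ vanishes where $x_i=0$. Writing $\mathbf e_i$ for the coordinate vectors, we obtain vectors $c_i$ with
$$K(x)\mathbf e_i=x_ic_i,\qquad i\le m .$$
The symmetry of $K$ gives $(c_i)_j=0$ for $j\le m$, $j\ne i$. Positive definiteness gives $\kappa_i:=(c_i)_i>0$. The symmetric matrix
$$R(x)=K(x)-\sum_{i\le m}\frac{x_i}{\kappa_i}\,c_ic_i^{T}$$
annihilates $\mathbf e_1,\dots,\mathbf e_m$, so only its lower right block $R_0$ can be nonzero.

Substitute $x=Az$, where $A\mathbf e_i=c_i$ for $i\le m$ and $A\mathbf e_i=\mathbf e_i$ for $i>m$. Then $x_i=\kappa_iz_i$ for $i\le m$, and $A$ preserves $U$. The inverse Hessian of $g\circ A$ is
$$A^{-1}K(Az)A^{-T}=\operatorname{diag}(z_1,\dots,z_m)\oplus R_0,$$
where $R_0$ depends only on $z'=(z_1,\dots,z_m)$.

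The Hessian is therefore block diagonal, so $g(Az)=g_1(z')+g_2(z'')$ on $U$, where $z''=(z_{m+1},\dots,z_n)$. The matrix $\nabla^2g_2(z'')=R_0(z')^{-1}$ must be constant. Hence $g_2$ is quadratic, and $g_1=\sum_{i\le m}z_i\log z_i$ up to an affine function. A linear change of $z''$ gives the stated form on $U$, and lower semicontinuity determines $g$ on the boundary.

(iii) $\Rightarrow$ (i). Statement (i) is invariant under the transformations in (iii). For the displayed kernel, $K=\operatorname{diag}(x_1,\dots,x_m,1,\dots,1)$ is affine, so $g$ reflects convexity by Theorem 3.1. Moreover $D_g$ is the sum of a Kullback–Leibler divergence and half a squared Euclidean distance, so it is jointly convex. If $f$ is convex, then $e_\lambda f$ is the infimal projection of a convex function, and hence is convex. $\square$

The case $m=0$ is the Euclidean theorem of [2].
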